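# A LOCAL MINIMIZING FLOW FOR THE MONGE–KANTOROVICH PROBLEM WITH LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angenent, Haker, and Tannenbaum proposed to lower the cost of a transport map by rearranging it with a velocity computed from its curl. We ask what happens if one uses the curl of the *inverse* map. The resulting flow is local, preserves mass, and decreases the quadratic cost of monotone maps. We study it for smooth positive log-concave densities on smooth, bounded, uniformly convex domains in any dimension $d\ge2$. If the Jacobian matrix of the initial diffeomorphism has its numerical range in the sector $|\arg\zeta|<\pi/6$, then there is a global solution which converges exponentially to the optimal map. No other smallness is required. Every sector of half-angle below $\pi/6$ is preserved, while for $d\ge4$ every half-angle between $\pi/6$ and $\pi/2$ can fail to be preserved. For uniformly log-concave densities we obtain a dimension-free rate, and a bound for the excess cost of the initial map which is sharp in even dimensions.

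**Key words.** optimal transport, rearrangement, parabolic systems, sectorial matrices, log-concave measures

**AMS subject classifications.** 49Q22, 35K59, 35B50

**1. Introduction.** This paper concerns a flow which improves a transport map without ever violating the mass constraint. We show that it reaches the optimal map, in every dimension, from a class of initial maps described by one explicit pointwise inequality.

Throughout, $d\ge2$, and $\Omega_0,\Omega_1\subset\mathbb R^d$ are bounded, smooth, uniformly convex domains with outer unit normals $\nu_0,\nu_1$. They carry probability densities

$$\mu_j=e^{-V_j},\qquad V_j\in C^\infty(\bar\Omega_j),\qquad \nabla^2V_j\ge\lambda_jI,\quad\lambda_j\ge0. \tag{1}$$

Uniform densities are allowed. We put $\lambda=\sqrt{\lambda_0\lambda_1}$. A *transport map* is a smooth diffeomorphism $u:\bar\Omega_0\to\bar\Omega_1$ whose Jacobian matrix $A=(\partial_lu_k)_{k,l}$ satisfies

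$$\mu_1(u)\det A=\mu_0. \tag{2}$$

Its cost is $M(u)=\frac12\int|x-u|^2\,d\mu_0$. By Brenier's theorem [6], $M$ has a unique minimizer $u_{MK}$ among mass preserving maps, and this is the only such map which is the gradient of a convex function.

**1.1. The flow.** Angenent, Haker, and Tannenbaum [4] deform $u$ by $\partial_tu+Av=0$, where $v$ is tangent to $\partial\Omega_0$ and $\operatorname{div}(\mu_0v)=0$. Their main choice of $v$ is nonlocal. In [4, section 3.6] they also suggest a local one. For the quadratic cost, and with the sign that lowers $M$, it is

$$\mu_0v=\nabla\operatorname{div}u-\Delta u=\operatorname{div}(A^T-A), \tag{3}$$

where the divergence of a matrix is taken row by row. The principal symbol of this flow is $\mu_0^{-1}A(|\xi|^2I-\xi\otimes\xi)$. For $d\ge3$ its nonzero eigenvalues are in general distinct, which stands in the way of a maximum principle.

The map $u$ is a gradient exactly when $u^{-1}$ is, so it is just as natural to remove the curl of $u^{-1}$. Does this lead to the optimal map? We consider

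$$\boxed{\ \partial_tu+Av=0,\qquad \mu_0v=\operatorname{div}(\mu_0\Theta),\qquad\Theta=A^{-1}-A^{-T},\ } \tag{4}$$

with the boundary condition

$$\Theta\nu_0=0\quad\text{on }\partial\Omega_0. \tag{5}$$

If $d=2$ and $\mu_1$ is constant, this is (3) up to the unit of time. In higher dimensions it is a different equation, and on transport maps its principal part turns out to be *scalar*.

**1.2. Convergence.** Call $u$ *monotone* if $A+A^T$ is positive definite on $\bar\Omega_0$. For such maps we define the *angle*

$$\theta(A)=\max_{z\in\mathbb C^d\setminus0}|\arg z^*Az|<\frac\pi2,\qquad\theta(u)=\max_{\bar\Omega_0}\theta(\nabla u).$$

This is the semi-angle of $A$ as a sectorial matrix [12]. It vanishes exactly when $A$ is symmetric, and for a planar rotation it is the angle of rotation. A bound on the angle does not restrict the norm of $A$, its condition number, or its derivatives.

THEOREM 1.1. *Assume* (1), *and let $u^0$ be a monotone transport map with $\theta_0=\theta(u^0)<\pi/6$. Then* (4), (5) *has a solution $\{u^t\mid t\ge0\}$ which consists of monotone transport maps, is smooth on $\bar\Omega_0\times(0,\infty)$, and is continuous up to $t=0$. The cost $M(u^t)$ is nonincreasing, and*

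$$\tan\tfrac12\theta(u^t)\le e^{-2\lambda t}\tan\tfrac12\theta_0. \tag{6}$$

*There is a $\kappa>0$ such that $\|u^t-u_{MK}\|_{C^k(\bar\Omega_0)}\le C_ke^{-\kappa t}$ for all $k$ and all $t\ge1$. If $\lambda>0$, any $\kappa<2\lambda$ will do.*

*If $u^0$ satisfies* (5), *the solution is $C^{2+\alpha,1+\alpha/2}$ up to $t=0$, where $0<\alpha<1$. It is then the only solution in this class consisting of transport maps.*

The number $\pi/6$ is the true threshold for preservation of the angle.

THEOREM 1.2. *Let $d\ge4$ and $\pi/6<\theta_0<\pi/2$. There are domains and densities as above, and a monotone transport map $u^0$ of angle $\theta_0$ satisfying* (5), *whose classical solution has $\theta(u^t)>\theta_0$ for all small $t>0$.*

We do not claim that convergence fails in these examples, or that $\pi/6$ is optimal for $d=2,3$. Integrating the dissipation along the flow gives an inequality in which the flow no longer appears.

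COROLLARY 1.3. *If $\lambda>0$, every monotone transport map with $\theta(u)<\pi/6$ satisfies*

$$M(u)-M(u_{MK})\le\frac d\lambda\,\bigl(1-\cos\theta(u)\bigr). \tag{7}$$

*For even $d$, neither the factor $d/\lambda$ in* (7) *nor the rate $2\lambda$ in* (6) *can be improved uniformly over domains and densities.*

**1.3. Earlier work.** For the nonlocal flow, [4] proves short time existence, and global existence after regularization. Brenier [7] related that flow to convection, and Mecherbet and Sueur [18] proved that its trajectories are analytic. The closest convergence theorem is due to Nguyen and Nguyen [19]. It gives exponential convergence for data close in $H^s$, $s>1+d/2$, to the gradient of a uniformly convex function, with a smallness condition depending on that function. Finding conditions for convergence is raised as a problem in [2, section 1.3.3]. Theorem 1.1 concerns a different flow and, unlike [19], needs convex domains and log-concave densities. In exchange, its condition on the initial map is universal. We know of no earlier result of this kind for a cost-decreasing rearrangement flow in dimensions $d\ge3$.

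A complementary approach keeps $u$ a gradient and gives up (2). This is the parabolic Monge–Ampère equation [13, 14, 1], recently treated as a flow of Lagrangian submanifolds in [5]. That equation and (4) turn out to be restrictions of one parabolic system to two different invariant sets. Our maps have no potential, so the theory of concave scalar equations does not apply to them.

Several ideas are borrowed. The use of convex potentials goes back to Caffarelli's contraction theorem [9]; see also Kolesnikov's curvature bounds [15]. Choosing the derivative of a test vector is a device from tensor maximum principles [3]. The boundary estimates follow the scheme of Urbas [20], whose parabolic form appears in [14].

**2. The angle of a matrix.** For a real matrix $A$ with positive definite symmetric part we write

$$S=\tfrac12(A+A^T),\qquad B=A^{-1},\qquad a=\tfrac12(B+B^T)=BSB^T.$$

The matrix $S^{-1/2}AS^{-1/2}$ is the identity plus a skew matrix. Hence $P^*AP=\operatorname{diag}(e^{i\theta_j})$ for some invertible complex $P$, where $|\theta_j|<\pi/2$ and the nonzero $\theta_j$ occur in opposite pairs. The largest is $\theta(A)$, and $\tan\theta(A)=\|S^{-1/2}(A-S)S^{-1/2}\|$. We have

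$$B^T=P\operatorname{diag}(e^{i\theta_j})P^*,\quad a=P\operatorname{diag}(\cos\theta_j)P^*,\quad S^{-1}=P\operatorname{diag}(\sec\theta_j)P^*, \tag{8}$$

and consequently

$$a\le S^{-1},\qquad\frac{\det S}{\det A}=\frac{\det a}{\det B}=\prod_j\cos\theta_j,\qquad\operatorname{tr}(BA^T)=\sum_j\cos2\theta_j. \tag{9}$$

For a complex matrix $Y=Y^T$ put

$$q(Y)=\operatorname{tr}\bigl(\bar YB^TY(B^T-\tfrac12S^{-1})\bigr). \tag{10}$$

The next lemma is where $\pi/6$ enters.

LEMMA 2.1. *If $\theta=\theta(A)\le\pi/6$, then*

$$\operatorname{Re}q(Y)\ge\tfrac12\cos(3\theta)\,\|a^{-1}\|^{-2}|Y|^2,\qquad\operatorname{Im}\bigl(e^{-i\theta}q(Y)\bigr)\le0.$$

*Proof.* Since $B^T$ is real, it also equals $\bar P\operatorname{diag}(e^{-i\theta_j})P^T$. Use this expression for the first $B^T$ in (10), and (8) for the other factors. With the symmetric matrix $y=P^TYP$ and the identity $e^{is}-\frac12\sec s=e^{2is}/(2\cos s)$, we get

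$$q(Y)=\sum_{j,k}|y_{jk}|^2\,\frac{e^{i(2\theta_k-\theta_j)}}{2\cos\theta_k}. \tag{11}$$

As $PP^*\ge a$, the first inequality follows.

Put $\sigma=\theta_j+\theta_k$ and $\delta=|\theta_j-\theta_k|$. Averaging the coefficients of $(j,k)$ and $(k,j)$ in (11) gives

$$\frac{\cos2\delta+e^{i\sigma}\cos\delta}{4\cos\theta_j\cos\theta_k}.$$

From $|\sigma|+\delta\le2\theta$ we have $\delta-\theta\le\theta-\sigma\le3\theta\le\pi/2$. Therefore

$$\begin{aligned}-\operatorname{Im}e^{-i\theta}(\cos2\delta+e^{i\sigma}\cos\delta)&=\sin\theta\cos2\delta+\cos\delta\sin(\theta-\sigma)\\&\ge\sin\theta\cos2\delta+\cos\delta\sin(\delta-\theta)\\&=\sin\delta\cos(\delta+\theta).\end{aligned}$$

This is nonnegative because $\delta+\theta\le3\theta$. ∎

LEMMA 2.2. *Let $F,G\ge0$ be real symmetric matrices. If $\theta=\theta(A)$ and $z^*Az=e^{i\theta}$, then $w=e^{-i\theta}Az$ satisfies $w=e^{i\theta}A^Tz$, $|z||w|\ge1$, and*

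$$\operatorname{Im}\bigl(e^{-i\theta}z^*(F-AGA)z\bigr)=-\sin\theta\,(z^*Fz+w^*Gw). \tag{12}$$

*For any real vector $z$, with $\xi=Sz$, one has*

$$z\cdot AGAz\le\xi\cdot G\xi. \tag{13}$$

*Proof.* The Hermitian matrix $(e^{-i\theta}A-e^{i\theta}A^T)/2i$ is nonpositive and its quadratic form vanishes at $z$, so it annihilates $z$. This gives the second formula for $w$. Thus $z^*w=1$ and $z^*AGAz=e^{2i\theta}w^*Gw$, which proves (12). For (13) put $\eta=(A-S)z$. The left side is $(\xi-\eta)\cdot G(\xi+\eta)=\xi\cdot G\xi-\eta\cdot G\eta$. ∎

**3. A parabolic system for the map.** Choose smooth defining functions $\rho_j$ which are negative in $\Omega_j$, positive outside $\bar\Omega_j$, uniformly convex on $\bar\Omega_j$, and satisfy $\nabla\rho_j=\nu_j$ on $\partial\Omega_j$. Extend $V_1$ smoothly to $\mathbb R^d$. From now on $\nu_1$, and the derivatives of $V_1$ and $\rho_1$, are evaluated at $u(x,t)$. Repeated indices are summed.

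**3.1. The boundary condition and the cost.** Any monotone diffeomorphism $\bar\Omega_0\to\bar\Omega_1$ satisfies, on $\partial\Omega_0$,

$$A^T\nu_1=\chi\nu_0\ \text{ with }\chi>0,\qquad\beta:=\nu_0\cdot\nu_1=\chi^{-1}\nu_1\cdot S\nu_1>0. \tag{14}$$

Thus $\nu_1$ points out of $\Omega_0$, and (5) is equivalent to

$$A\nu_1=A^T\nu_1=\chi\nu_0. \tag{15}$$

Taking the scalar product with $\nu_1$ shows that (15) holds as soon as $A\nu_1$ is parallel to $\nu_0$.

Since $\Theta$ is skew, $\operatorname{div}(\mu_0v)=0$. Under (5), integration by parts gives $\int v\cdot\nabla\phi\,d\mu_0=0$ for all $\phi\in C^\infty(\bar\Omega_0)$, so $v$ is tangent to the boundary. Neither fact uses (2).

LEMMA 3.1 (energy identity). *Along a smooth solution of* (4), (5) *consisting of monotone transport maps,*

$$\frac d{dt}M(u^t)=-2\int\sum_j\sin^2\theta_j\,d\mu_0. \tag{16}$$

*Proof.* The integral $\int|u|^2d\mu_0$ is constant. Integrating by parts twice,

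$$\frac{dM}{dt}=\int x\cdot Av\,d\mu_0=-\int u\cdot v\,d\mu_0=\int\Theta_{ij}A_{ij}\,d\mu_0=\int\bigl(\operatorname{tr}(BA^T)-d\bigr)d\mu_0.$$

Now use (9). ∎

**3.2. The system.** Introduce

$$L=\partial_t-a_{ij}\partial_i\partial_j+\nabla V_1\cdot\nabla,\qquad h=\log\det A+V_0-V_1(u).$$

Equation (2) says that $h=0$. The formula $\partial_jB=-B(\partial_jA)B$ and Piola's identity $\partial_j(B_{ji}\det A)=0$ give

$$\mu_0^{-1}\operatorname{div}(\mu_0B)=-B(a_{ij}\partial_i\partial_ju+\nabla V_0),\qquad\mu_0^{-1}\operatorname{div}(\mu_0B^T)=-B^T\nabla h-\nabla V_1.$$

Hence, with $v$ defined as in (4),

$$\partial_tu+Av=Lu-\nabla V_0+AB^T\nabla h. \tag{17}$$

In the spirit of DeTurck's trick [11], we drop the last term and solve

$$\begin{cases}Lu=\nabla V_0&\text{in }\Omega_0,\\ \rho_1(u)=0,\quad\tau\cdot\partial_{\nu_1}u=0\ \text{ for all }\tau\perp\nu_0&\text{on }\partial\Omega_0.\end{cases} \tag{18}$$

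For $u=\nabla\varphi$, the first line is the gradient of the parabolic Monge–Ampère equation $\partial_t\varphi=h$.

Differentiating the first line gives

$$LA_{kl}=\mathcal R_{kl}-\operatorname{tr}\bigl(B(\partial_lA)B\,\nabla^2u_k\bigr),\qquad\mathcal R=\nabla^2V_0-A(\nabla^2V_1)A. \tag{19}$$

Since $AaA^T=S$, functions $f(x)$ and $g(u)$ satisfy

$$Lf=\nabla f\cdot\nabla V_1-\operatorname{tr}(a\nabla^2f),\qquad L(g(u))=\nabla g\cdot\nabla V_0-\operatorname{tr}(S\nabla^2g). \tag{20}$$

**3.3. Short time existence.**

PROPOSITION 3.2. *Let $u^0$ be a monotone transport map satisfying* (5). *For some $T>0$, problem* (18) *has a unique solution in $C^{2+\alpha,1+\alpha/2}(\bar\Omega_0\times[0,T])$ with initial value $u^0$. As long as $S>0$, it is smooth for $t>0$, consists of transport maps, and solves* (4), (5). *Conversely, every solution of* (4), (5) *in this class consisting of monotone transport maps solves* (18).

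*Proof.* The linearization at $u^0$ has principal part $\partial_tw-a_{ij}\partial_i\partial_jw$ and principal boundary operators $\nu_1\cdot w$ and $\tau_k\cdot\partial_{\nu_1}w$. Here $\tau_1,\dots,\tau_{d-1}$ is a local frame tangent to $\partial\Omega_0$. As $\beta>0$, these vectors and $\nu_1$ form a basis. With frozen coefficients the problem therefore splits into one scalar Dirichlet problem and $d-1$ scalar oblique derivative problems, so the complementing condition holds.

The compatibility conditions are the boundary conditions for $u^0$, together with $\nu_1\cdot\partial_tu=0$ at $t=0$. The latter follows from (17), since $\nu_1\cdot Av=\chi\nu_0\cdot v=0$. Under these conditions the linear problem is uniquely solvable in $C^{2+\alpha,1+\alpha/2}$, with the Schauder estimate [16, Chapter VII]. On bounded sets of maps with initial value $u^0$, the Lipschitz constants of the nonlinear remainders tend to zero with $T$. The contraction principle gives existence and uniqueness.

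For regularity near a boundary point with image $y_0$, extend the $\tau_k$ smoothly and put $w_k=\tau_k\cdot(u-y_0)$ for $k<d$, and $w_d=\rho_1(u)$. Locally $u$ is a smooth function of $(x,w)$. Each $Lw_k$ is a smooth function of $(x,u,\nabla u)$, and on the boundary

$$w_d=0,\qquad\partial_{\nu_1}w_k=(\partial_{\nu_1}\tau_k)\cdot(u-y_0)\quad(k<d).$$

Iterating the scalar Schauder estimates [16, Chapter IV] gives smoothness for $t>0$. In the interior they apply directly to $u$, up to $t=0$.

While $S>0$, the map $u^t$ embeds the convex set $\bar\Omega_0$. It sends $\partial\Omega_0$ into, and hence onto, the connected hypersurface $\partial\Omega_1$. So its image is $\bar\Omega_1$, and (15) holds.

It remains to prove that $h=0$. By symmetry of second derivatives,

$$B_{lk}\operatorname{tr}\bigl(B(\partial_lA)B\nabla^2u_k\bigr)=a_{ij}\operatorname{tr}\bigl(B(\partial_iA)B(\partial_jA)\bigr).$$

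Thus (19) gives $L\log\det A=\operatorname{tr}(B\mathcal R)=\operatorname{tr}(a\nabla^2V_0)-\operatorname{tr}(S\nabla^2V_1)$. By (20), $Lh=0$. On the boundary, the scalar product of (17) with $\nu_1$ gives $\partial_{\nu_1}h=0$. Since $h=0$ initially, the maximum principle gives $h\equiv0$. Both remaining assertions now follow from (17). ∎

The regularity argument also proves the following statement.

**(R)** *Bounds for $A$, $S^{-1}$, and a parabolic Hölder norm of $A$ on a parabolic cylinder imply bounds for all derivatives of $u$ on smaller cylinders, up to the lateral boundary.*

These bounds are uniform under parabolic magnification, which only flattens the domains and the coefficients.

**4. The maximum principle.** In this section $u$ is a monotone solution of (18), smooth for $t>0$. The last term of (19) has no sign. We deal with it by letting the test vector vary.

LEMMA 4.1. *Fix a point $(x_0,t_0)$ and $z\in\mathbb C^d$. At that point put*

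$$Y=z_k\nabla^2u_k,\qquad Z=-\tfrac12B^TYB^Ta^{-1}.$$

*Let $\tilde z(x,t)$ be the affine function with $\tilde z=z$, $\nabla\tilde z=Z$, and $L\tilde z=0$ at $(x_0,t_0)$. Then at this point*

$$L(\tilde z^*A\tilde z)=z^*\mathcal Rz+q(Y). \tag{21}$$

*Proof.* Put $X=z_l\partial_lA$. By (19), $z^*(LA)z=z^*\mathcal Rz-\operatorname{tr}(BXB\bar Y)$. The product rule adds $-2$ times the sum of

$$\begin{aligned}a_{ij}(\partial_i\tilde z)^*(\partial_jA)z&=\operatorname{tr}(aZ^*X)=-\tfrac12\operatorname{tr}(B\bar YBX),\\ a_{ij}z^*(\partial_jA)\partial_i\tilde z&=\operatorname{tr}(\bar YZa)=-\tfrac12\operatorname{tr}(\bar YB^TYB^T),\\ a_{ij}(\partial_i\tilde z)^*A\,\partial_j\tilde z&=\operatorname{tr}(aZ^*AZ)=\tfrac14\operatorname{tr}(\bar YB^TYS^{-1}).\end{aligned}$$

The last line uses $B^Ta^{-1}B=S^{-1}$. The terms containing $X$ cancel, leaving (21). ∎

There is a similar formula on the boundary. Differentiate $A\nabla\rho_1=\chi\nabla\rho_0$ along a tangent vector $\tau$, use $(\partial_\tau A)\nu_1=(\partial_{\nu_1}A)\tau$, and pair with a second tangent vector. This gives

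$$z^*(\partial_{\nu_1}A)z=z^*\bigl(\chi\nabla^2\rho_0-A(\nabla^2\rho_1)A\bigr)z\qquad\text{if }z\in\mathbb C^d,\ \nu_0\cdot z=0. \tag{22}$$

LEMMA 4.2. *Write $\theta(x,t)=\theta(A(x,t))$. Suppose that $t_0>0$, that $\phi$ is smooth and $\phi\ge\theta$ near $(x_0,t_0)$ for $t\le t_0$, and that $\phi=\theta\in(0,\pi/6]$ at $(x_0,t_0)$. Then at this point*

$$\begin{aligned}L\phi&\le-2\lambda\sin\phi+K|\nabla\phi|&&\text{if }x_0\in\Omega_0,\\ \partial_{\nu_1}\phi&\le-c\sqrt\chi\,\sin\phi&&\text{if }x_0\in\partial\Omega_0.\end{aligned}$$

*Here $c>0$ depends only on the $\rho_j$, and $K$ only on bounds for $A,S^{-1},\nabla^2u$ at the point.*

*Proof.* Choose $z$ with $z^*Az=e^{i\theta}$ at the point, and let $w$ be as in Lemma 2.2.

In the interior case put $f=\tilde z^*A\tilde z$ and $\psi=\arg f$. Then $\psi\le\theta\le\phi$, with equality at the point. Hence $\nabla\phi=\nabla\psi$ and

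$$L\phi\le L\psi=\operatorname{Im}(e^{-i\theta}Lf)+2a_{ij}\,\partial_i\log|f|\;\partial_j\psi.$$

By (21), Lemma 2.1, and (12), the first term is at most $-\sin\theta\,(\lambda_0|z|^2+\lambda_1|w|^2)\le-2\lambda\sin\theta$. The second is at most $K|\nabla\phi|$.

In the boundary case, pair $e^{-i\theta}Az=e^{i\theta}A^Tz$ with $\nu_1$. Since $\theta>0$, (15) gives $\nu_0\cdot z=0$. Take $\psi=\arg z^*Az$ with $z$ constant. By (22) and (12),

$$\partial_{\nu_1}\phi\le\partial_{\nu_1}\psi=-\sin\theta\,\bigl(\chi z^*\nabla^2\rho_0\,z+w^*\nabla^2\rho_1\,w\bigr)\le-c\sqrt\chi\,\sin\theta.\qquad∎$$

PROPOSITION 4.3. *If $\theta_0<\pi/6$, the solution of Proposition* 3.2 *satisfies* (6) *as long as $S>0$.*

*Proof.* On a compact time interval solve $\phi'=-2\lambda\sin\phi+\varepsilon$, $\phi(0)=\theta_0+\varepsilon$. For small $\varepsilon>0$ we have $0<\phi<\pi/6$. Since $\nabla\phi=0$, Lemma 4.2 excludes a first contact between $\theta$ and $\phi$. Let $\varepsilon\searrow0$ and integrate the limiting ODE. ∎

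The same computation controls the degeneration of $S$.

LEMMA 4.4. *For $\xi\in\mathbb R^d$ let $f_\xi=\xi\cdot S^{-1}\xi$. Wherever $\theta\le\pi/6$,*

$$Lf_\xi\le\xi\cdot(\nabla^2V_1)\xi-q(Y),\qquad Y=(S^{-1}\xi)_k\nabla^2u_k, \tag{23}$$

*and $q(Y)\ge0$.*

*Proof.* Apply Lemma 4.1 to the real vector $z=S^{-1}\xi$. The function $g=2\xi\cdot\tilde z-\tilde z\cdot A\tilde z$ satisfies $g\le f_\xi$, with equality at the point. So $Lf_\xi\le Lg=-z\cdot\mathcal Rz-q(Y)$. Now use (1), (13), and Lemma 2.1. ∎

**5. Bounds for the Jacobian matrix.** We next show that the maps stay uniformly bi-Lipschitz.

PROPOSITION 5.1. *Let $u$ be a solution as in Proposition* 3.2 *with $S>0$ on $[0,T]$. Suppose that $\theta(u^0)<\pi/6$ and $\|S^{-1}\|\le\Lambda_0$ at $t=0$. Then $\|A\|+\|S^{-1}\|\le C$, where $C$ depends only on $\Lambda_0$, the domains, and the densities.*

*Proof.* All constants below have this dependence. By (2), (9), and Proposition 4.3, $\det S$ and $\det a$ lie between positive constants. Therefore

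$$\operatorname{tr}S\ge c,\qquad\operatorname{tr}a\ge c,\qquad\|A\|\le C\|S\|\le C\|S^{-1}\|^{d-1}.$$

Also $\|B\|\le\|S^{-1}\|$, so $u^0$ has controlled bi-Lipschitz constants. It suffices to bound $\Lambda=\max_{\bar\Omega_0\times[0,T]}\|S^{-1}\|$. Note that $\Lambda\ge c$.

*Step* 1. *Barriers.* Suppose that $\nabla^2\rho_0\ge2c_0I$. For large $k$, the arithmetic-geometric mean inequality gives

$$\operatorname{tr}\bigl(a(c_0I+k\nabla\rho_0\otimes\nabla\rho_0)\bigr)\ge d\bigl(c_0^{d-1}k|\nabla\rho_0|^2\det a\bigr)^{1/d}\ge|\nabla V_1||\nabla\rho_0|,$$

because $d\ge2$ and $\nabla\rho_0$ is bounded. The same holds with $S,\rho_1,V_0$ in place of $a,\rho_0,V_1$. Replace each $\rho_j$ by $(e^{k\rho_j}-1)/k$, which is again a defining function of the required kind. Then (20) yields

$$L\rho_0\le-c\operatorname{tr}a,\qquad L(\rho_1(u))\le-c\operatorname{tr}S. \tag{24}$$

Put $\rho=\rho_0+\rho_1(u)\le0$. On the boundary, $\rho=0$ and $\partial_{\nu_1}\rho=(1+\chi)\beta$.

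Let $g(x,y)$ be smooth. Since $\|Aa\|^2\le\operatorname{tr}S\operatorname{tr}a$, the chain rule gives $|Lg(x,u)|\le C\|g\|_{C^2}(\operatorname{tr}a+\operatorname{tr}S)$. With (24) and (15) we obtain

$$|Lg(x,u)|\le-C\|g\|_{C^2}L\rho,\qquad|\partial_{\nu_1}g(x,u)|\le C\|g\|_{C^1}(1+\chi)\ \text{ on }\partial\Omega_0. \tag{25}$$

*Step* 2. *Obliqueness.* Extend $\beta$ to the interior as $\nabla\rho_0\cdot\nabla\rho_1$, and let $F=\beta-K\rho$. For large $K$, (25) gives $LF>0$. For large $K$ we also have $F\ge c$ at $t=0$, because $\beta(\cdot,0)$ is Lipschitz and is bounded below on $\partial\Omega_0$ by (14).

If the minimum of $F$ is not attained at $t=0$, it is attained at a boundary point, where

$$0\ge\partial_{\nu_1}F=\nu_1\cdot\nabla^2\rho_0\,\nu_1+\chi\,\nu_0\cdot\nabla^2\rho_1\,\nu_0-K(1+\chi)\beta\ge(1+\chi)(c-K\beta).$$

There $F=\beta\ge c/K$. In either case $\beta\ge c_1>0$ on $\partial\Omega_0\times[0,T]$.

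*Step* 3. *The normal direction.* Let $\gamma=(d-2)/(d-1)<1$. From $\det S\ge c$ we get $\|S\|^{d-1}\ge c\|S^{-1}\|$, hence $\operatorname{tr}a\le C\Lambda^\gamma\operatorname{tr}S$. Also $|L\rho_0|\le C\operatorname{tr}a$.

Consequently, for large $K$ the function $F=K\Lambda^\gamma\rho_1(u)-\rho_0$ satisfies $LF\le0$. It vanishes on the lateral boundary, and it is nonpositive at $t=0$ because $u^0$ is bi-Lipschitz. So $F\le0$, and $0\le\partial_{\nu_1}F=(K\Lambda^\gamma\chi-1)\beta$ on the boundary. Thus

$$1/\chi\le C\Lambda^\gamma. \tag{26}$$

*Step* 4. *Reduction to tangential directions.* For unit $\xi$ and large $K$, (23) and (24) give $L(f_\xi+K\rho)\le0$. Hence $\Lambda$ exceeds the maximum of $\|S^{-1}\|$ on the lateral boundary by at most $C$.

On that boundary $S^{-1}\nu_0=\nu_1/\chi$. Put $b=\xi\cdot\nu_1/\beta$, so that $\xi-b\nu_0\perp\nu_1$. Then

$$f_\xi=f_{\xi-b\nu_0}+b^2f_{\nu_0},\qquad f_{\nu_0}=\beta/\chi. \tag{27}$$

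Let $\Lambda'$ be the maximum of $f_\xi$ over $\partial\Omega_0\times[0,T]$ and unit vectors $\xi\perp\nu_1$. By Step 2, (26), and (27), $\Lambda\le C(1+\Lambda'+\Lambda^\gamma)$, and so $\Lambda\le C(1+\Lambda')$. We may assume that $\Lambda'\ge\max(1,2\Lambda_0)$. Then $\Lambda\le C_1\Lambda'$.

*Step* 5. *Tangential directions.* Let $\Lambda'$ be attained at $(x_0,t_0,\xi)$; necessarily $t_0>0$. Keep this $\xi$ fixed. Choose a smooth function $\eta$ on $\mathbb R$ with $\eta(s)=1/s$ for $s\ge c_1$, and define

$$b(x,y)=\eta\bigl(\nabla\rho_0(x)\cdot\nabla\rho_1(y)\bigr)\,\xi\cdot\nabla\rho_1(y),\qquad g=|\xi-b\nabla\rho_0|^2+C_2b^2,$$

where $C_2=\max(C_1,\max_{\bar\Omega_0}|\nabla\rho_0|^2)$. Then $\|g\|_{C^2}\le C$ and $g\ge\frac12$.

We have $f_\xi\le\Lambda'g(x,u)$ at $t=0$. By (27) the same holds on the lateral boundary, with equality at $(x_0,t_0)$. By (23)–(25), for large $K$ the function

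$$F=f_\xi/\Lambda'-g(x,u)+K\rho$$

satisfies $LF\le0$. So $F\le0$, and $\partial_{\nu_1}F\ge0$ at $(x_0,t_0)$.

At that point $z=S^{-1}\xi$ satisfies $\nu_0\cdot z=\chi^{-1}\nu_1\cdot\xi=0$ and $|z|\ge\Lambda'$. By (22) and (13),

$$\partial_{\nu_1}f_\xi=-z\cdot(\partial_{\nu_1}A)z\le-c\chi\Lambda'^2+C.$$

Therefore $0\le-c\chi\Lambda'+C(1+\chi)$. With (26) this gives $\Lambda\le C_1\Lambda'\le C(1+\Lambda^\gamma)$, and so $\Lambda\le C$. ∎

**6. Higher derivatives.** The system is now uniformly parabolic. For a system this does not by itself give continuity of $\nabla u$. We obtain it from the strict positivity in Lemma 2.1, by way of a Liouville theorem.

**6.1. Ancient solutions.** Let $Q_R=B_R\times(-R^2,0]$. We use three known facts about uniformly parabolic operators $\partial_t-a_{ij}(x,t)\partial_i\partial_j$. The constants depend on the coefficients only through their ellipticity bounds.

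(a) Bounded solutions satisfy interior Hölder estimates (Krylov–Safonov; see [17, Chapter VII]).

(b) For $0<\eta<1$ there are $p,C>0$ with the following property. If $g\ge0$ is a supersolution in $Q_{2R}$, then its $L^p$ mean over $B_R\times(-R^2,-\eta R^2)$ is at most $C\inf_{B_R\times(-\eta R^2/2,0]}g$. This is the weak Harnack inequality [17, Chapter VII].

(c) If solutions converge locally uniformly and their coefficients converge in $L^{d+1}$ to a constant matrix, then the limit solves the limiting equation [10, Theorem 6.1].

LEMMA 6.1. *Let $u$ be a smooth solution of $\partial_tu=a_{ij}(\nabla u)\partial_i\partial_ju$ on $\mathbb R^d\times(-\infty,0]$. If $\nabla u$ stays in a compact subset of $\{S>0,\ \theta<\pi/6\}$, then $u$ is affine in $x$ and independent of $t$.*

*Proof.* The interior formulas of sections 3 and 4 apply with $V_0=V_1=0$. Put $\Psi=\operatorname{tr}S^{-1}$. Lemmas 4.4 and 2.1 give $L\Psi\le-c|\nabla^2u|^2$, while (19) gives $|LA_{kl}|\le C|\nabla^2u|^2$. For small $\varepsilon>0$, the functions $\Psi$ and $\Psi+\varepsilon A_{kl}$ are therefore bounded subsolutions.

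If $f$ is one of them, (b) applied to $\sup f-f$ shows that $f(Rx,R^2t)\to\sup f$ in measure on $Q_1$ as $R\to\infty$. Hence $A(Rx,R^2t)$ converges in measure to a constant matrix. So $a(Rx,R^2t)$ converges in $L^{d+1}(Q_1)$ to a constant positive definite matrix $a^\infty$.

We finish with a compactness argument as in [8]. Let $E(R)$ be the distance in $L^\infty(Q_R)$ from $u$ to the affine functions of $x$. For $r\le\frac12$, any solution of $\partial_tw=a^\infty_{ij}\partial_i\partial_jw$ with $|w|\le1$ in $Q_1$ is within $C_0r^2$ of such a function on $Q_r$. Fix $r$ with $C_0r^2<r/2$. We claim that

$$E(rR)\le\tfrac r2E(R)\qquad\text{for all large }R. \tag{28}$$

Otherwise (28) fails along a sequence $R_n\to\infty$. Subtract from $u$ its best affine approximation on $Q_{R_n}$, divide by $E(R_n)$, and rescale to $Q_1$. The resulting functions are bounded by one and solve the linear equations with coefficients $a(R_nx,R_n^2t)$. By (a) and (c), a subsequence converges uniformly on $Q_r$ to a function $w$ as above. This contradicts the choice of $r$.

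Finally, $E(R)\le CR$. Indeed, $u$ is Lipschitz in $x$, so the components of $\pm(u-u(0,-R^2))$ lie below the supersolution $C\bigl(R+R^{-1}(|x|^2+C'(t+R^2))\bigr)$ for $t\ge-R^2$. Iterating (28) gives $E(R)/R\le C2^{-k}$ for all large $R$ and every $k$. Hence $E(R)=0$. ∎

**6.2. The second derivative estimate.**

PROPOSITION 6.2. *In the setting of Proposition* 5.1, *suppose that $\theta(u^0)\le\theta_*<\pi/6$. Then*

$$|\nabla^2u|+|\partial_tu|\le C\min(t,1)^{-1/2}, \tag{29}$$

*and for each $t_1>0$ all derivatives of $u$ are bounded for $t\ge t_1$. The bounds depend on $u^0$ only through $\theta_*$ and $\Lambda_0$, and they are independent of $T$.*

*Proof.* It suffices to bound $\nabla^2u$. The equation then bounds $\partial_tu$, interpolation shows that $A$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$, and (R) applies.

Suppose that for a sequence of solutions $u_n$ the maximum of $\min(t,1)^{1/2}|\nabla^2u_n|$ tends to infinity. Let it be attained at $(x_n,t_n)$, put $k_n=|\nabla^2u_n(x_n,t_n)|$, and consider

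$$U_n(x,t)=k_n\bigl(u_n(x_n+x/k_n,\ t_n+t/k_n^2)-u_n(x_n,t_n)\bigr).$$

We have $|\nabla^2U_n|\le\sqrt2$ for $-\frac12k_n^2\min(t_n,1)\le t\le0$, and these intervals exhaust $(-\infty,0]$. By Proposition 5.1 and (R), a subsequence converges smoothly on bounded sets, up to the boundary, to a solution of $\partial_tU=a_{ij}(\nabla U)\partial_i\partial_jU$. It satisfies $|\nabla^2U(0,0)|=1$, and its gradient lies in a compact set as in Lemma 6.1. Its domain is $\mathbb R^d$ or a half-space. The first case contradicts that lemma.

In the second case $\nu_0,\nu_1$ are constant vectors with $\nu_0\cdot\nu_1>0$. After translations, $\nu_1\cdot U=0$ and $\tau_k\cdot\partial_{\nu_1}U=0$ on $\{\nu_0\cdot x=0\}$. For any invertible real $G$, the substitution $U\mapsto G^TU(Gx,t)$ preserves both the equation and the angle. Taking $G$ with columns $\tau_1,\dots,\tau_{d-1},\nu_1$, we may assume that the domain is $\{x_d\le0\}$ and

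$$U_d=0,\qquad\partial_dU_k=0\quad(k<d)\qquad\text{on }\{x_d=0\}.$$

On this hyperplane $\nabla U$ and $a$ are block diagonal, so the equation for $U_d$ gives $\partial_d^2U_d=0$ there. Extend $U_d$ oddly and the other components evenly. The extension is $C^2$ in $x$ and $C^1$ in $t$. It solves the equation, by the invariance just noted with $G$ a reflection, and is therefore smooth. This again contradicts Lemma 6.1. ∎

**7. Global existence and convergence.** The estimates above involve only first derivatives of $u^0$. This allows us to start from maps which violate the boundary condition.

**7.1. Adjusting the initial map.**

LEMMA 7.1. *Let $u$ be a monotone transport map. There are monotone transport maps $u_n$ which satisfy* (5), *converge uniformly to $u$, and equal $u$ at distance more than $1/n$ from $\partial\Omega_0$. They can be chosen so that $\theta(\nabla u_n(x))\le\theta(\nabla u(x))+1/n$ and so that the corresponding $\|S^{-1}\|$ are bounded independently of $n$.*

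*Proof.* On $\partial\Omega_0$ put $\tau=\beta^{-1}B(A^T-A)\nu_1$. This vector is tangent, since $B^T\nu_0=\nu_1/\chi$. Let $A_\sigma=A(I+\sigma\,\tau\otimes\nu_0)$. Then $A_\sigma=A$ on tangent vectors, and

$$A_\sigma\nu_1=(1-\sigma)A\nu_1+\sigma\chi\nu_0.$$

In particular $A_1$ satisfies (15). In the basis $\tau_1,\dots,\tau_{d-1},\nu_1$, the bilinear form of $A_\sigma$ is block triangular. Its diagonal blocks do not depend on $\sigma$, and its off-diagonal block is proportional to $1-\sigma$. Thus $A_2$ is congruent to $A$, by the reflection $\nu_1\mapsto-\nu_1$. For $0\le\sigma\le2$ the matrix $A_\sigma$ is a convex combination of $A$ and $A_2$. So its symmetric part is uniformly positive, and $\theta(A_\sigma)\le\theta(A)$.

Let $r$ be the signed distance to $\partial\Omega_0$, negative inside. Extend $\nu_0$ and $\tau$ to be constant along normals. Given $\delta\in(0,1)$, choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(s)=s^2/2$ near zero and $-\delta\le\zeta''\le1+\delta$. For small $\varepsilon$ define

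$$w=\mu_0^{-1}\operatorname{div}\bigl(\mu_0\varepsilon^2\zeta(r/\varepsilon)(\tau\otimes\nu_0-\nu_0\otimes\tau)\bigr)=\varepsilon\zeta'(r/\varepsilon)\tau+\varepsilon^2\zeta(r/\varepsilon)w_1,$$

where $w_1$ is smooth and independent of $\varepsilon$. The time-one map $s$ of $w$ preserves $\mu_0$ and fixes the boundary.

Along its trajectories both $x$ and $r/\varepsilon$ change by $O(\varepsilon)$. Moreover $\nabla w=\zeta''(r/\varepsilon)\,\tau\otimes\nu_0+O(\varepsilon)$ and $(\tau\otimes\nu_0)^2=0$. Hence

$$\nabla s=I+\zeta''(r/\varepsilon)\,\tau\otimes\nu_0+O(\varepsilon),$$

with no error on the boundary. So $\nabla(u\circ s)=A_1$ on the boundary. In the support of $w$ we have $\nabla(u\circ s)=A_\sigma+O(\varepsilon)$, where $\sigma\in[-\delta,2]$ and $A_\sigma$ is taken at the nearest boundary point. Choose first $\delta$ and then $\varepsilon$ small, and set $u_n=u\circ s$. ∎

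**7.2. Proof of Theorem 1.1.** *Existence.* Suppose first that $u^0$ satisfies (5). Take the solution of Proposition 3.2 on the maximal interval on which it exists with $S>0$. If this interval were bounded, Propositions 5.1 and 6.2 would extend the solution smoothly to its endpoint with $S>0$, and Proposition 3.2 would continue it. So the solution is global. Uniqueness follows from Proposition 3.2, and (6) from Proposition 4.3.

For general $u^0$, solve with the initial maps of Lemma 7.1. For large $n$, Propositions 5.1 and 6.2 hold uniformly in $n$. A subsequence therefore converges smoothly for $t>0$ to a solution which consists of monotone transport maps and satisfies the same estimates, as well as (6). By (29), $|u^t-u^0|\le C\sqrt t$ for $t\le1$. The cost is nonincreasing by Lemma 3.1.

*Decay of the angle.* If $\lambda>0$, this is (6). The following argument also covers $\lambda=0$. For $t\ge1$ the constant $K$ in Lemma 4.2 is uniform, $\chi\ge c$, and $a\ge cI$. Let $p(x)=1-\varepsilon e^{kx_1}$. For large $k$,

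$$Lp-K|\nabla p|=\varepsilon e^{kx_1}\bigl(k^2a_{11}-k\partial_1V_1-Kk\bigr)\ge\varepsilon e^{kx_1}.$$

Fix such a $k$. Choose $\varepsilon>0$ so small that $p\ge\frac12$ and, on the boundary, $|\nabla p|<\frac12c\sqrt\chi\,p$ with the constant $c$ of Lemma 4.2. Finally choose $0<\kappa_0<\varepsilon\min e^{kx_1}$.

The function $\phi=2e^{-\kappa_0(t-1)}p$ exceeds $\theta$ at $t=1$. At a first contact we would have $0<\phi<\pi/6$, hence $\sin\phi\ge\phi/2$, and both alternatives of Lemma 4.2 would fail. Thus $\theta(u^t)\le Ce^{-\kappa_0t}$. When $\lambda>0$ we may take $\kappa_0=2\lambda$ instead.

*Convergence.* It follows that $|\Theta|\le Ce^{-\kappa_0t}$. All derivatives of $\Theta$ are bounded for $t\ge1$, so interpolation gives $\|\Theta\|_{C^k}\le C_{k,\kappa}e^{-\kappa t}$ for every $\kappa<\kappa_0$. By (4) the same holds for $\partial_tu$. Hence $u^t$ converges at this rate, in every $C^k$, to a transport map with symmetric positive definite Jacobian matrix. As $\Omega_0$ is convex, this map is the gradient of a convex function, and so it is $u_{MK}$. ∎

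**7.3. Proof of Corollary 1.3.** Run the flow from $u$, and let $\phi'=-2\lambda\sin\phi$, $\phi(0)=\theta(u)$. By (16) and (6),

$$M(u)-M(u_{MK})\le2d\int_0^\infty\sin^2\phi\,dt=\frac d\lambda\int_0^{\theta(u)}\sin s\,ds,$$

which is (7).

Let $d$ be even, and let both densities be proportional to $e^{-\lambda|x|^2/2}$ on the ball $B_R$. Then $u_{MK}=\mathrm{id}$. If $u$ is the rotation by $\theta$ in $d/2$ orthogonal planes, then

$$M(u)=(1-\cos\theta)\int|x|^2d\mu_0\longrightarrow\frac d\lambda(1-\cos\theta)\qquad\text{as }R\to\infty.$$

So the factor in (7) is optimal. A larger rate in (6) would give a smaller factor, so the rate is optimal too. ∎

**8. Examples.** We first show that wider sectors are not preserved, and then discuss how to start the flow from a triangular map.

**8.1. Proof of Theorem 1.2.** The idea is to choose the second derivatives of $u$ so that the comparison function in Lemma 4.2 is exact to second order.

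Fix $\theta'\in(\pi/6,\theta_0)$. Let $A_0$ be the rotation by $\theta_0$ in the $(e_1,e_2)$-plane, the rotation by $\theta'$ in the $(e_3,e_4)$-plane, and the identity in the other directions. Let $\Pi$ be the orthogonal projection onto the second plane, and let $z=(e_1-ie_2)/\sqrt2$. Then $z^*A_0z=e^{i\theta_0}$. The largest $\theta_j$ is simple, so $\theta(A)$ is smooth near $A_0$. At $A_0$, formula (10) gives

$$q(\Pi)=2\cos2\theta'-1<0. \tag{30}$$

Let $Z$ be the matrix of Lemma 4.1 for $A=A_0$ and $Y=\Pi$. Write $H_s(A)=(e^{-is}A-e^{is}A^T)/2i$, and define $X$ by

$$e^{-i\theta_0}X-e^{i\theta_0}\Pi+2iH_{\theta_0}(A_0)Z=0. \tag{31}$$

Then $X=\Pi X\Pi$. Consider

$$u(x)=A_0x+\tfrac1{\sqrt2}|\Pi x|^2e_1+\sqrt2\,\operatorname{Re}\bigl((x_1+ix_2)X\bigr)x+p_2(x)e_2+p_3(x)e_3,$$

where $p_2,p_3$ are homogeneous cubic polynomials to be chosen. At the origin $z_k\nabla^2u_k=\Pi$ and $z_l\partial_lA=X$. With $\tilde z=z+Zx$, equation (31) says that

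$$H_{\theta_0}(A(x))\,\tilde z(x)=O(|x|^2).$$

Hence $\psi=\arg\tilde z^*A\tilde z$ has $\nabla\psi(0)=0$. Since $\theta\ge\psi$ with equality at the origin, also $\nabla\theta(0)=0$. Therefore $H=H_{\theta(x)}(A(x))$ satisfies $H\tilde z=O(|x|^2)$ as well. It has one zero eigenvalue, and the others are bounded away from zero. So $\tilde z^*H\tilde z=O(|x|^4)$, which means that

$$\theta-\psi=O(|x|^4). \tag{32}$$

The cubic terms add $\frac12(\cos\theta_0\,\partial_1-\sin\theta_0\,\partial_2)p_2$ to the quadratic Taylor term of $\theta$. They add $(A_0^{-1}e_2)\cdot\nabla p_2+(A_0^{-1}e_3)\cdot\nabla p_3$ to that of $\log\det A$. A nonzero directional derivative maps cubics onto quadratics. Given $\varepsilon>0$, we can thus choose $p_2$ and then $p_3$ so that

$$\nabla^2\theta(0)=\nabla^2\log\det A(0)=-\varepsilon I.$$

Take $\Omega_0=B_r$, $\Omega_1=u(B_r)$, $V_1=\log|\Omega_1|$, and $V_0=V_1-\log\det A$. For small $r$ the domain $\Omega_1$ is uniformly convex, $V_0$ is convex, and $u$ is a monotone transport map with $\theta<\theta_0$ on $\bar B_r\setminus\{0\}$. Lemma 7.1 gives a transport map $u^0$ of angle $\theta_0$ which satisfies (5) and equals $u$ near the origin.

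Consider its solution from Proposition 3.2, which is smooth near $(0,0)$, and extend $\tilde z$ in time as in Lemma 4.1. The nonnegative smooth function $(A,z')\mapsto\theta(A)-\arg z'^*Az'$ vanishes at $(A_0,z)$, and so does its differential. Hence $\partial_t\theta=\partial_t\psi$ at $(0,0)$. By (32), $L\theta=L\psi$ there. Since $\nabla\psi=0$ and $\mathcal R=\varepsilon I$ at this point, (21) and (30) give

$$\partial_t\theta(0,0)=\sin\theta_0\,(1-2\cos2\theta'-\varepsilon)-\varepsilon\operatorname{tr}a.$$

This is positive if $\varepsilon$ was chosen small enough. ∎

**8.2. Triangular initial maps.** The initial maps used in [4, section 12.1] are triangular and are found by quadrature. Such a map need not have small angle. Suppose, however, that in our setting $u$ is a transport map, smooth up to the boundary, whose Jacobian matrix is lower triangular with positive diagonal. Then finitely many runs of the flow lead from $u$ to $u_{MK}$. The argument uses the rescaled costs of Carlier, Galichon, and Santambrogio [21].

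Let $D=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2d})$. The matrix $DA$ is congruent to $D^{1/2}AD^{-1/2}$, which tends uniformly to the diagonal part of $A$ as $\varepsilon\to0$. For small $\varepsilon$, the map $x\mapsto D\,u(x)$ therefore has angle below $\pi/6$. Theorem 1.1, with target $D_\#\mu_1$, carries it to the corresponding optimal map $u_D$.

The global second derivative estimates of [20] bound $\nabla u_D$ and its inverse uniformly while $D$ ranges over a compact set of positive diagonal matrices. Hence $D'D^{-1}u_D$ has angle below $\pi/6$ whenever $D'$ lies within a fixed distance of $D$, and the flow carries it to $u_{D'}$. Finitely many such steps reach $D'=I$.

## REFERENCES

[1] F. ABEDIN AND J. KITAGAWA, *Exponential convergence of parabolic optimal transport on bounded domains*, Anal. PDE, 13 (2020), pp. 2183–2204.

[2] F. ABEDIN AND J. KITAGAWA, *A perturbative approach to the parabolic optimal transport problem for non-MTW costs*, arXiv:2108.01253.

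[3] B. ANDREWS, *Pinching estimates and motion of hypersurfaces by curvature functions*, J. Reine Angew. Math., 608 (2007), pp. 17–33.

[4] S. ANGENENT, S. HAKER, AND A. TANNENBAUM, *Minimizing flows for the Monge–Kantorovich problem*, SIAM J. Math. Anal., 35 (2003), pp. 61–97.

[5] A. BHATTACHARYA, M. WARREN, AND D. WESER, *Optimal transport and generalized Lagrangian mean curvature flows on Kim–McCann metrics*, arXiv:2603.20498.

[6] Y. BRENIER, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., 44 (1991), pp. 375–417.

[7] Y. BRENIER, *Optimal transport, convection, magnetic relaxation and generalized Boussinesq equations*, J. Nonlinear Sci., 19 (2009), pp. 547–570.

[8] L. A. CAFFARELLI, *Interior a priori estimates for solutions of fully non-linear equations*, Ann. of Math., 130 (1989), pp. 189–213.

[9] L. A. CAFFARELLI, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys., 214 (2000), pp. 547–563.

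[10] M. G. CRANDALL, M. KOCAN, AND A. ŚWIĘCH, *$L^p$-theory for fully nonlinear uniformly parabolic equations*, Comm. Partial Differential Equations, 25 (2000), pp. 1997–2053.

[11] D. DETURCK, *Deforming metrics in the direction of their Ricci tensors*, J. Differential Geom., 18 (1983), pp. 157–162.

[12] T. KATO, *Perturbation Theory for Linear Operators*, Springer-Verlag, Berlin, 1966.

[13] Y.-H. KIM, J. STREETS, AND M. WARREN, *Parabolic optimal transport equations on manifolds*, Int. Math. Res. Not., (2012), pp. 4325–4350.

[14] J. KITAGAWA, *A parabolic flow toward solutions of the optimal transportation problem on domains with boundary*, J. Reine Angew. Math., 672 (2012), pp. 127–160.

[15] A. V. KOLESNIKOV, *Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures*, Discrete Contin. Dyn. Syst., 34 (2014), pp. 1511–1532.

[16] O. A. LADYŽENSKAJA, V. A. SOLONNIKOV, AND N. N. URAL'CEVA, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

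[17] G. M. LIEBERMAN, *Second Order Parabolic Differential Equations*, World Scientific, River Edge, NJ, 1996.

[18] A. MECHERBET AND F. SUEUR, *On the analyticity of the flow map for the AHT equations*, arXiv:2412.09273.

[19] H. Q. NGUYEN AND T. T. NGUYEN, *On global stability of optimal rearrangement maps*, Arch. Ration. Mech. Anal., 238 (2020), pp. 671–704.

[20] J. URBAS, *On the second boundary value problem for equations of Monge–Ampère type*, J. Reine Angew. Math., 487 (1997), pp. 115–124.

[21] G. CARLIER, A. GALICHON, AND F. SANTAMBROGIO, *From Knothe's transport to Brenier's map and a continuation method for optimal transport*, SIAM J. Math. Anal., 41 (2010), pp. 2554–2576.
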